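# Feedback cooling at the transfer-entropy limit costs an overdamped memory twice the Landauer heat

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power that feedback can draw from a Brownian particle is at most $k_{\rm B}$ times its kinetic temperature times the transfer entropy rate, and Kalman–Bucy control approaches this limit. The second law then allows the controller's memory to dissipate as little as $k_{\rm B}T$ per nat. We show that, for overdamped Langevin memories, the least heat in this limit is $2k_{\rm B}T$ per nat. The memory may have any finite number of coordinates, nonlinear forces and periodic driving. Its mobility is independent of its state, its heat is defined at fixed particle velocity, and the transfer entropy counts its entire trajectory. Away from the limit, the saving on the factor of two is at most proportional to the square root of the work forgone. We find the exact leading coefficient of this square root at every kinetic temperature below that of the bath, and show that a single linear oscillator achieves it.

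## 1. Introduction

A refrigerator that holds a body at temperature $T_{\rm kin}$ in surroundings at temperature $T$ must reject at least $T/T_{\rm kin}$ times the heat it removes. When the refrigerator works by measurement and feedback, this requirement splits into two statements about information. Horowitz and Sandberg [1] compared them for the cooling of a Brownian particle. The first limits the extracted work by the transfer entropy rate from the velocity $v$ to the controller's memory $y$ [1, 2]:

$$\dot W_{\rm ext}\le k_{\rm B}T_{\rm kin}\,\dot I_{v\to y}.\tag{1}$$

The second bounds the heat dissipated by the memory in terms of the information flow [3–5]:

$$\dot Q^y\ge k_{\rm B}T\,\dot I_{\rm flow}.\tag{2}$$

They found that the Kalman–Bucy filter makes the two information rates equal, and that at high gain it also saturates (1). This leaves one candidate for the cost of measurement, the Landauer heat of $k_{\rm B}T$ per nat. Our goal is to determine how far that lower bound can be raised.

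A factor of two has appeared before in special situations. Sandberg *et al* [2] built the optimal controller from a linear circuit, whose resistor must be kept at $T_{\rm kin}/2$. Hartich, Barato and Seifert [6] proved that the exact equality $\dot I_{\rm flow}=\dot I_{v\to y}$ doubles the right side of (2), and they worked out the trade-off for linear sensors. Matsumoto and Sagawa [7] connected this equality to sufficient statistics and treated linear feedback. More recently, Dechant *et al* [8] bounded the heat of general controllers through (2), and Kumasaki *et al* [9] showed that approaching (1) requires diverging force fluctuations in the linear model.

These results leave open whether a better designed memory can avoid the factor of two. No controller with finite forces saturates (1) exactly. Moreover, near equality of the two information rates is not enough: we give a driven sensor for which the ratios of $\dot I_{\rm flow}$, $\dot I_{v\to y}$ and $\dot Q^y/k_{\rm B}T$ all tend to one.

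We settle the question for the overdamped Langevin memories defined in section 2. Measure energy in units of $k_{\rm B}T$ and time in units of the velocity relaxation time. Write $\theta=T_{\rm kin}/T<1$, and let $\varepsilon$ be the gap between the two sides of (1). We prove that

$$\theta\,\dot Q^y\ge 2\dot W_{\rm ext}-C\sqrt\varepsilon\tag{3}$$

with an absolute constant $C$. For fixed $\theta$ and $\varepsilon\to0$, the best coefficient of $\sqrt\varepsilon$ is exactly $2\sqrt{(1-\theta)(2-\theta)}$. To this order, no number of extra coordinates, nonlinear couplings or clocked protocols improves on the single oscillator of [1].

The argument has two halves. In section 3 we show that a memory which nearly saturates (1) hardly responds to the velocity when it is watched backward in time. In section 4 we convert the contrast between its forward and backward behaviour into entropy production. The technical estimates are in the appendices.

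## 2. Feedback cooling model

### 2.1. Dynamics and energetics

We use the particle of [1], with its mass, its damping coefficient, $T$ and $k_{\rm B}$ set to one. It is coupled to a memory with coordinates $y_t\in\mathbb R^n$:

$$dv_t=[-v_t+f_t(y_t)]\,dt+\sqrt2\,dB_t,\qquad dy_t=\mu_tF_t(v_t,y_t)\,dt+\sqrt{2\mu_t}\,dB^y_t.\tag{4}$$

Here $B$ and $B^y$ are independent standard Brownian motions. By a *Langevin memory* we mean any such system with the following properties.

- The feedback force $f$, the force $F$ on the memory and the mobility $\mu$ are smooth and periodic in time. Time-independent choices are included.
- The forces are Lipschitz in $(v,y)$, uniformly in time, and $\mu_t$ is a symmetric positive definite matrix.
- The joint system is in a periodic steady state with finite fourth moments.

None of our bounds depends on $n$, the period, the Lipschitz constants or the fourth moments.

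We draw the phase of the driving uniformly at random, and include it in $y$ whenever we condition on the memory. The process is then stationary. We write $y_s^t$ for the memory's trajectory on $[s,t]$, call $\mathcal Y_t=y_{-\infty}^t$ the *record*, and abbreviate $f_s(y_s)$ as $f_s$.

The kinetic temperature is $\theta=\langle v^2\rangle$, and cooling means $0<\theta<1$. The energy balance of the particle fixes the work, and we use it to define a reference information rate:

$$\dot W_{\rm ext}=-\langle fv\rangle=1-\theta,\qquad \dot I_0=\frac{\dot W_{\rm ext}}{\theta}=\frac1\theta-1.\tag{5}$$

### 2.2. Thermodynamics of the memory

At each phase the density $p(v,y)$ is smooth and positive, and $\langle|\nabla\ln p|^2\rangle$ is finite [10]. Define

$$b=\mu^{1/2}F,\qquad \nu=b-\mu^{1/2}\nabla_y\ln p,\qquad b^\dagger=b-2\nu.\tag{6}$$

The memory's drift is $\mu^{1/2}b$, and its local mean velocity is $\mu^{1/2}\nu$. The time-reversed process is a diffusion with the same noise strengths, in which the memory has drift $\mu^{1/2}b^\dagger$ [11].

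The heat delivered to the memory's bath is the Stratonovich product $\dot Q^y=\langle F\circ\dot y\rangle=\langle b\cdot\nu\rangle$. The entropy balance reads [3, 8]

$$\dot Q^y=\dot S^y_{\rm i}+\dot I_{\rm flow},\qquad \dot S^y_{\rm i}=\langle|\nu|^2\rangle,\qquad \dot I_{\rm flow}=\langle(\partial_v\ln p)^2\rangle-1\ge\dot I_0.\tag{7}$$

The last step is the Cramér–Rao inequality. To obtain (3), we must show that the entropy production $\dot S^y_{\rm i}$ is also nearly as large as $\dot I_0$.

This is the usual bipartite definition of heat, in which $v$ is a fixed parameter during each move of the memory. Section 4.1 of [1] uses a different convention, which we compare in section 4.3.

## 3. Information

### 3.1. Transfer entropy rate

By Girsanov's formula, the transfer entropy rate of [1] is

$$\dot I_{v\to y}=\langle|\beta|^2\rangle,\qquad \beta_s=\tfrac12\big(b_s-\langle b_s|\mathcal Y_s\rangle\big).\tag{8}$$

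We call $\varepsilon=\theta\dot I_{v\to y}-\dot W_{\rm ext}$ the *work deficit*, and put $Y=\varepsilon/\theta=\dot I_{v\to y}-\dot I_0$.

On a time window $[0,t]$, separate the velocity into the response to the feedback and a free part:

$$v_s=u_s+x_s,\qquad u_s=\int_0^se^{-(s-r)}f_r\,dr,\qquad x_s=e^{-s}v_0+\sqrt2\int_0^se^{-(s-r)}dB_r.\tag{9}$$

The memory is the output of a white Gaussian channel with feedback, whose message is $x$. The formula of Kadota, Zakai and Ziv [12] for such channels gives $I(x_0^t;y_0^t|\mathcal Y_0)=t\dot I_{v\to y}$.

Let $g$ be the centred Gaussian density of variance $\theta$, and let $D$ denote relative entropy. A small deficit forces the velocity, given the record, to have a law close to $g$:

$$d\equiv\big\langle D\big(p(v_0|\mathcal Y_0)\,\|\,g\big)\big\rangle\le\varepsilon/2.\tag{10}$$

We use the entropy power argument known from control under rate constraints [13]. With $S$ denoting differential entropy, data processing gives

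$$t\dot I_{v\to y}\ge S(x_t|\mathcal Y_0)-S(x_t|\mathcal Y_t).$$

The record determines $u_t$, so by stationarity the second entropy equals $\frac12\ln(2\pi e\theta)-d$. The first is finite, and hence so is $d$. The conditional entropy power inequality bounds the first entropy below by $\frac12\ln[2\pi e(\theta e^{-2d-2t}+1-e^{-2t})]$. Dividing by $t$ and letting $t\to0$ gives $1+\varepsilon\ge e^{2d}$, which proves (10).

In particular, (1) holds for every Langevin memory. It is strict during cooling, since $d=0$ would imply $\langle fv\rangle=0$.

### 3.2. The velocity trajectory given the record

For a prescribed force history $f$ on $[0,t]$ we introduce two Gaussian laws of $v_0^t$. Under $\mathcal G_f$, we draw $v_0$ from $g$ and solve the first equation of (4). The free part $x$ then has law $\mathcal G_0$. Under $\tilde{\mathcal G}_f$, we draw $v_t$ from $g$ and evolve $\tilde v_r=v_{t-r}$ by

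$$d\tilde v_r=-(\kappa\tilde v_r+f_{t-r})\,dr+\sqrt2\,d\tilde B_r,\qquad \kappa=\frac2\theta-1.\tag{11}$$

Divide the two Girsanov densities, written in Stratonovich form. Their stochastic integrals combine to $\int v\circ dv/\theta$, which cancels $\ln[g(v_t)/g(v_0)]$. What remains is

$$\ln\frac{d\tilde{\mathcal G}_f}{d\mathcal G_f}=\mathcal W[v]\equiv\int_0^t\Big[\dot I_0\Big(1-\frac{v_s^2}{\theta}\Big)-\frac{f_sv_s}{\theta}\Big]ds.\tag{12}$$

Let $P$ be the true joint law of $\mathcal Y_t$ and $v_0^t$. Let $R$ be the law obtained by drawing the record from its true distribution and then the velocity from $\tilde{\mathcal G}_f$. Reference processes of this kind underlie the feedback fluctuation theorems [14].

By the chain rule, the law of $x_0^t$ given $\mathcal Y_t$ has mean relative entropy $d+t\dot I_{v\to y}$ with respect to $\mathcal G_0$. Also $\langle\mathcal W\rangle=t\dot I_0$ by (5). Subtracting,

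$$D(P\|R)=d+tY\le Y(t+\theta/2).\tag{13}$$

### 3.3. The memory in reversed time

How well does the memory's future predict its backward drift? The error is

$$m(r)=\tfrac14\big\langle\,|b_0^\dagger-\langle b_0^\dagger|y_0^r\rangle|^2\big\rangle,$$

a form of Ito's backward transfer entropy [15].

Restrict $P$ and $R$ to $[0,t]$ and reverse time. Under $P$, the memory has scaled drift $b^\dagger_s$. Under $R$, it follows its own marginal law, and the velocity is driven by independent noise. Its scaled drift is therefore $\langle b^\dagger_s|y_s^t\rangle$. For noise amplitude $\sqrt2$, relative entropy is at least one quarter of the mean integrated squared difference of the drifts [16]. Since $m$ is nonincreasing, (13) gives

$$\int_0^tm(r)\,dr\le Y(t+\theta/2),\qquad m(t)\le Y(1+1/t)\qquad\text{for all }t>0.\tag{14}$$

The prediction in (14) uses the future, so it cannot be inserted into the forward dynamics. We remedy this with a second particle. From now on take

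$$t=\theta/2000,\qquad \varepsilon\le1,\qquad \|\phi\|^2=\int_0^t|\phi_s|^2ds.$$

The right side of (13) is then at most $\varepsilon$. The letter $C$ denotes absolute constants.

Let $x'$ have law $\mathcal G_0$ and be independent of everything else, and set $v'=u+x'$. This *replica* feels the same feedback force as the real particle, but the memory never measures it. Put

$$c_s=\tfrac12\big[b^\dagger(v_s,y_s)-b^\dagger(v'_s,y_s)\big],\qquad H=\min(\|c\|^2,1).$$

We show in appendix A that the backward drift can hardly tell the two particles apart:

$$\big\langle H^{11/21}\big\rangle\le C\varepsilon^{11/21}.\tag{15}$$

All that matters about the exponent is that it exceeds $1/2$.

## 4. Energetics of measurement near the information limit

### 4.1. Lower bound on the heat

Imagine running the memory forward with scaled drift $b^\dagger(v',y)$. It would receive no information about the real particle, and so could not cool it. The true drift must differ from this one by enough to account for the observed cooling. Half of that difference is $\nu+c$.

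Appendix B makes this precise, allowing the comparison to be stopped early on exceptional trajectories. For every stopping time $t_*\le t$,

$$\Big\langle\int_0^{t_*}|\nu_s+c_s|^2ds\Big\rangle\ge t\dot I_0-C\psi\big(P(t_*<t)\big)-3\varepsilon.\tag{16}$$

Here $\psi(\delta)=\delta\ln(e/\delta)$ on $[0,1]$, continued as $1$ for $\delta>1$. This function is increasing and subadditive.

**Theorem 1.** *There is an absolute constant $C$ such that every Langevin memory with $0<\theta<1$ and work deficit $\varepsilon$ satisfies*

$$\theta\dot S^y_{\rm i}\ge\dot W_{\rm ext}-C\sqrt\varepsilon,\qquad \theta\dot Q^y\ge2\dot W_{\rm ext}-C\sqrt\varepsilon.\tag{17}$$

*Proof.* The second inequality follows from the first by (7). The first is trivial for $\varepsilon>1$, because $\dot W_{\rm ext}<1$.

Let $\Sigma=\|\nu\|^2$, so that $\langle\Sigma\rangle=t\dot S^y_{\rm i}$. For $k>0$ define $\delta_k=P(\Sigma>k)$ and $E(k)=\langle(\Sigma-k)_+\rangle$. Let $t_*$ be the first time at which $\int|\nu|^2$ exceeds $k$ or $\int|c|^2$ exceeds $1$, with $t_*=t$ if there is none. Set

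$$X=\int_0^{t_*}\nu_s\cdot c_s\,ds.$$

The left side of (16) is at most $t\dot S^y_{\rm i}-E(k)+2\langle X\rangle+\langle H\rangle$. Moreover $P(t_*<t)\le\delta_k+\langle H\rangle$, and $\langle H\rangle\le C\varepsilon^{11/21}$ by (15). Hence, for an absolute constant $C_1\ge1$,

$$t(\dot I_0-\dot S^y_{\rm i})+E(k)\le2\langle X\rangle+C_1\psi(\delta_k)+C\varepsilon^{0.52}.\tag{18}$$

We choose $k$ so that the dissipation on the stopped trajectories pays for stopping them. Let $k_*$ be the infimum of those $k$ with $E(k)\ge2C_1\psi(\delta_k)$, or infinity if there are none.

For $k<k_*$ we have $0<E(k)\le C\delta_k^{12/13}$. Since $E'(k)=-\delta_k$ almost everywhere, the derivative of $E^{-1/12}$ is bounded below by a positive constant. Thus $E(k)\le Ck^{-12}$, and

$$\delta_k\le 2E(k/2)/k\le Ck^{-13}\qquad(k<k_*).$$

It follows that $\langle\min(\Sigma,k_*)^{12}\rangle\le C$.

If $k_*$ is finite, take $k$ in the defining set and close to $k_*$. Otherwise take $k$ very large. In either case we can arrange both $\langle\min(\Sigma,k)^{12}\rangle\le C$ and $2C_1\psi(\delta_k)\le E(k)+\varepsilon$. Then (18) becomes

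$$t(\dot I_0-\dot S^y_{\rm i})+C_1\psi(\delta_k)\le2\langle X\rangle+C\varepsilon^{0.52}.\tag{19}$$

Finally, $X^2\le\min(\Sigma,k)H$. Hölder's inequality and (15) give

$$\langle|X|\rangle\le\big\langle\min(\Sigma,k)^{11}\big\rangle^{1/22}\big\langle H^{11/21}\big\rangle^{21/22}\le C\sqrt\varepsilon.$$

Inserting this and $t=\theta/2000$ into (19) proves (17). ∎

### 4.2. Minimum heat

To see that (17) is sharp, consider the linear controller of [1], with gain $a$, time constant $\tau$ and measurement noise $\sigma^2$. It is the Langevin memory with

$$f=-ay,\qquad F=\frac{2\tau}{\sigma^2}(v-y),\qquad \mu=\frac{\sigma^2}{2\tau^2}.$$

Its heat is $2\langle v(v-y)\rangle/\sigma^2$. The covariances and transfer entropy rate computed in [1] give

$$\theta=\frac{1+a^2\sigma^2/2+(1+a)\tau}{(1+a)(1+\tau)},\qquad \dot Q^y=\frac{a+2\tau/\sigma^2}{1+\tau},\qquad \dot I_{v\to y}(1+\dot I_{v\to y})=\frac1{2\sigma^2}.\tag{20}$$

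Prescribing $\theta$ and $\varepsilon>0$ fixes $\sigma$. At $\tau=0$ the heat equals $a$, and the first equation of (20) is quadratic in $a$. Its smaller root is

$$\theta a=2\Theta-2\sqrt{\Theta(\Theta-\dot W_{\rm ext})},\qquad \Theta=(1+\varepsilon)(\dot W_{\rm ext}+\varepsilon).\tag{21}$$

This root is simple, so it persists for small $\tau>0$ with the same $\theta$ and $\varepsilon$. Since $\Theta-\dot W_{\rm ext}=\varepsilon(2-\theta+\varepsilon)$, neither the factor of two nor the square root in (17) can be improved. In fact, the oscillator also has the best possible coefficient.

**Theorem 2.** *Fix $0<\theta<1$. Let $\dot Q_{\min}(\varepsilon)$ be the infimum of $\dot Q^y$ over all Langevin memories with kinetic temperature $\theta$ and work deficit at most $\varepsilon$. As $\varepsilon\to0$,*

$$\theta\dot Q_{\min}(\varepsilon)=2(1-\theta)-2\sqrt{(1-\theta)(2-\theta)\,\varepsilon}+o(\sqrt\varepsilon).\tag{22}$$

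The upper bound follows by expanding (21). The lower bound requires a sharp estimate of $\langle X\rangle$ in (19), which we give in appendix C. The key step is that a competitive memory must have a local mean velocity that is asymptotically linear in $v$.

### 4.3. Discussion

**Efficiency.** The second law allows $\dot W_{\rm ext}/\dot Q^y$ to reach $T_{\rm kin}/T$. At the transfer-entropy limit, its supremum is $T_{\rm kin}/2T$. The halved temperature of the circuit in [2] therefore reflects a constraint on every Langevin memory. Conversely, a memory with $\theta\dot Q^y\le(2-\eta)\dot W_{\rm ext}$, for some $\eta>0$, must have a work deficit of at least $(\eta\dot W_{\rm ext}/C)^2$.

**The role of efficient cooling.** Theorem 1 does not follow from the equality case in [6] by continuity in $\dot I_{\rm flow}/\dot I_{v\to y}$. Appendix D constructs periodically driven sensors, with $f=0$, for which $\dot I_{\rm flow}$, $\dot I_{v\to y}$ and $\dot Q^y$ all equal $\Lambda/2+O(\ln\Lambda)$ as $\Lambda\to\infty$. They acquire many nats in each measurement. Near saturation of (1) excludes this strategy, because by (10) the uncertainty in the velocity must stay close to a fixed Gaussian.

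**Tapes.** The quasistatic tape of [1] consumes only $k_{\rm B}T$ per nat. There, the transfer entropy counts only the final content of each cell, whereas (8) also counts what the cell reveals while it is being written. Theorem 1 shows that a cyclic Langevin device cannot make both the work deficit and its entropy production vanish at fixed $\theta<1$ once this additional information is included.

**Time-reversal convention.** Section 4.1 of [1] assigns the velocity-dependent part of the oscillator's drift to the reversible current. For the memory in (20), that convention gives the heat $2\langle vy\rangle/\sigma^2$. As $\tau\to0$, this tends to the other root of the quadratic. The roots merge as $\varepsilon\to0$, so both conventions give the factor of two for this model. Our general theorems concern the heat in (7).

## 5. Summary

For overdamped Langevin memories, feedback cooling at the transfer-entropy limit costs twice the Landauer heat. Half of the cost is the information flow required by the second law. The other half is entropy production, which arises because the memory responds to the velocity in one direction of time and hardly at all in the other. We have also found the exact first correction, and a single linear oscillator achieves it. We have not determined the minimum heat far from the limit, nor treated memories with inertia or discrete states.

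## Appendix A. The replica estimate

We prove (15). We write $P_1(\phi)$ for the mean of $\phi$ under a law $P_1$, and $\langle\phi;A\rangle$ for $\langle\phi1_A\rangle$.

Relative entropy dominates squared Hellinger distance. So if $D(P_1\|P_2)\le\varepsilon$ and $0\le\phi\le1$, then

$$P_1(\phi)\le2P_2(\phi)+2\varepsilon,\qquad P_2(\phi)\le2P_1(\phi)+2\varepsilon.\tag{A.1}$$

By (10) and data processing, the laws of $v_s$ and $x_s$ are within relative entropy $\varepsilon$ of centred Gaussians. The respective variances are $\theta$ and $\theta_s=1-(1-\theta)e^{-2s}\le1.001\,\theta$. The entropy inequality $P_1(\phi)\le D(P_1\|P_2)+\ln P_2(e^\phi)$, with $\phi=(z^2/\theta-M)_+/4$, gives

$$\big\langle(z^2/\theta-M)_+\big\rangle\le4\varepsilon+6e^{-M/4},\qquad z=v_s\text{ or }x_s,\quad M\ge0.\tag{A.2}$$

**Changing the law of the replica.** Let $w=e^{-\mathcal W[v']}$ and

$$\Phi[v]=\tfrac14\int_0^t\big|b^\dagger(v_s,y_s)-\langle b_s^\dagger|y_s^t\rangle\big|^2ds.$$

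Then $\langle\Phi[v]\rangle\le\varepsilon$ by (14), and $H\le2\Phi[v]+2\min(\Phi[v'],1)$. Given $(v,y)$, the replica has law $\mathcal G_f$, which the weight $1/w$ changes to $\tilde{\mathcal G}_f$. Using (13) and (A.1),

$$\langle H/w\rangle\le2\varepsilon+2R\big(\min(\Phi,1)\big)\le10\varepsilon.\tag{A.3}$$

**A moment of the weight.** In the variable $x=v-u$, the law $\tilde{\mathcal G}_f$ differs from $\tilde{\mathcal G}_0$ by an initial shift $-u_t$ and an extra drift $-2u/\theta$. The Cameron–Martin formula therefore gives

$$\mathcal W=\mathcal W_0+N\zeta-\frac{N^2}2,\qquad N^2=\frac{u_t^2}\theta+\frac2{\theta^2}\int_0^tu_s^2\,ds.$$

Here $\zeta$ is standard normal under $\tilde{\mathcal G}_0$, and $\mathcal W_0=\dot I_0\int_0^t(1-x_s^2/\theta)\,ds$.

Put $q=1.1$. Hölder's inequality with exponents $21$ and $1.05$ yields

$$\mathcal G_f(e^{-q\mathcal W})\le\tilde{\mathcal G}_0\big(e^{-21(q+1)\mathcal W_0}\big)^{1/21}\,e^{(1.05q^2+q)N^2/2}\le2e^{1.2N^2}.\tag{A.4}$$

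For the last step, $-\mathcal W_0$ is at most the time average of $x_s^2/(2000\,\theta)$. Under $\tilde{\mathcal G}_0$, each $x_s$ is a centred Gaussian of variance at most $\theta$, so Jensen's inequality bounds the first factor.

**The tail of $N$.** Under $R$, the velocity $v_t$ has law $g$ and is independent of $u_t$. With probability at least $C^{-1}e^{-0.51z}$, it exceeds $\sqrt{\theta z}$ in size and has the sign opposite to $u_t$. Since $x_t=v_t-u_t$, two uses of (A.1) give

$$P(u_t^2>\theta z)\le Ce^{0.51z}R(x_t^2>4\theta z)\le C\big(e^{-1.4z}+\varepsilon e^{0.51z}\big).$$

For the integral in $N^2$, use

$$u_s^2/\theta\le4M+2(v_s^2/\theta-M)_++2(x_s^2/\theta-M)_+$$

with $M=6z$ and $z\ge1$. By (A.2) and Markov's inequality, the time average of $u_s^2/\theta$ exceeds $50z$ with probability at most $C(\varepsilon+e^{-1.5z})$. Outside this event, the second term of $N^2$ is at most $0.05z$. Applying the previous estimate at $0.95z$, and enlarging $C$ to cover $z<1$, we obtain

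$$P(N^2>z)\le C\big(e^{-1.3z}+\varepsilon e^{z/2}\big).$$

For $z\le z_0=\frac12\ln(1/\varepsilon)$, this is at most $Ce^{-1.3z}$. The event $A=\{N^2\le z_0\}$ thus satisfies $P(A^c)\le C\varepsilon^{0.65}$. By (A.4), it also satisfies $\langle w^{1.1};A\rangle\le C$. Hölder's inequality and (A.3) now give

$$\langle H^{11/21}\rangle\le\langle H/w\rangle^{11/21}\langle w^{1.1};A\rangle^{10/21}+P(A^c)\le C\varepsilon^{11/21}.$$

## Appendix B. The stopped comparison

We prove (16). Stopping times refer to the filtration $\mathcal F_s$ generated by $x'$ and the history of $(v,y)$ up to time $s$. Put $\alpha=\nu+c=\frac12[b(v,y)-b^\dagger(v',y)]$, and consider the positive supermartingale

$$Z_s=\frac{g(v_0)}{p(v_0|y_0)}\exp\Big(-\sqrt2\int_0^s\alpha\cdot dB^y-\int_0^s|\alpha|^2dr\Big),\qquad \langle Z_0\rangle=1.$$

We first show that

$$\big\langle Z_te^{\mathcal W[v]}\big\rangle\le1.\tag{B.1}$$

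Let $P^0$ be the law under which $y$ starts from its steady-state marginal and has no drift, while $x$ and $x'$ have law $\mathcal G_0$, all three being independent. Write $\mathcal E[\cdot]$ for the Girsanov exponential of a scaled memory drift. Then

$$dP=\frac{p(v_0|y_0)}{g(v_0)}\,\mathcal E[b(v,y)]\,dP^0,\qquad Z_t\,dP=\mathcal E[b^\dagger(v',y)]\,dP^0.$$

The last exponential depends only on $(y,x')$, and its $P^0$-mean is at most one. Given $(y,x')$, the $P^0$-mean of $e^{\mathcal W[v]}$ is one by (12). This proves (B.1).

We may assume that the left side of (16) is finite. The stopped stochastic integral then has mean zero, so (10) gives

$$-\langle\ln Z_{t_*}\rangle\le\varepsilon+\Big\langle\int_0^{t_*}|\alpha|^2ds\Big\rangle.$$

For any event $A$ and any positive variable $V$ of mean at most one, Jensen's inequality gives

$$\langle\ln V;A\rangle\le-P(A)\ln P(A).\tag{B.2}$$

Let $\delta=P(t_*<t)$. Apply (B.2) to $Z_te^{\mathcal W}$ on $\{t_*=t\}$, and to $Z_{t_*}$ on its complement. Together with $\langle\mathcal W\rangle=t\dot I_0$, this yields

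$$\Big\langle\int_0^{t_*}|\alpha|^2ds\Big\rangle\ge t\dot I_0-\langle\mathcal W;t_*<t\rangle-\psi(\delta)-\varepsilon.$$

It remains to bound the contribution of the stopped trajectories. Eliminating $\int fv\,ds$ from (12) by Itô's formula for $v^2$, we find

$$\mathcal W\le\frac{v_0^2}{2\theta}+\frac{2t}\theta+\Big[\frac{\sqrt2}\theta\int_0^tv\,dB-\frac1{\theta^2}\int_0^tv^2ds\Big].$$

The exponential of the bracket has mean at most one, so (B.2) applies to it. For the first term, use (A.2) with $M=4\ln(1/\delta)$. Altogether $\langle\mathcal W;t_*<t\rangle\le C\psi(\delta)+2\varepsilon$, which proves (16).

## Appendix C. The coefficient of the square root

Fix $\theta$ and a sequence of memories with $\varepsilon\to0$. We may assume $\dot S^y_{\rm i}\le\dot I_0$, since otherwise $\theta\dot Q^y\ge2\dot W_{\rm ext}$. Keep $k$, $t_*$ and $X$ from the proof of theorem 1, and write

$$h=c/\sqrt Y,\qquad (\phi,\chi)=\int_0^t\phi_s\cdot\chi_s\,ds.$$

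By (7), (19) and $\theta\kappa=2-\theta$, the lower bound in (22) follows from

$$\limsup\,\langle X\rangle/\sqrt Y\le t\sqrt{\theta\kappa\dot I_0}.\tag{C.1}$$

Equations (15) and (19) show that $P(t_*<t)\to0$, that $\|c\|\to0$ in probability, and that $\|h\|$ is tight. Because $1/24+21/22<1$, the variables $V_*=[\min(\Sigma,k)H/Y]^{1/2}$ are uniformly integrable. They dominate $|X|/\sqrt Y$, and equal $\|\nu\|\|h\|$ when $t_*=t$.

We will use three auxiliary parameters $J$, $L$ and $M$. Limits are taken in the order $\varepsilon\to0$, $J\to\infty$, $L\to\infty$, $M\to\infty$, and $o(1)$ refers to this order.

**Step 1: a time grid.** Let $s_j=jt/J$. For $s\in(s_{j-1},s_j]$ put

$$\bar v_s=v_{s_j},\qquad \bar u_s=\int_{s_{j-1}}^se^{-(s-r)}f_r\,dr.$$

By (10) and Pinsker's inequality, $v_{s_j}$ becomes independent of $(\mathcal Y_{s_j},x')$ in total variation, with law $g$. Its square is uniformly integrable by (A.2). Suppose that $\phi_s$ is adapted to $(\mathcal Y_s,x')$, that $\int|\phi|\,ds$ is bounded uniformly in $\varepsilon$, and that $\chi$ has at most quadratic growth. Then, as $\varepsilon\to0$,

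$$\Big\langle\int_0^t\phi_s\,[\chi(\bar v_s)-g(\chi)]\,ds\Big\rangle\to0.\tag{C.2}$$

Next let $\Gamma=\sup_s|v_s-\bar u_s-\bar v_s|$. On the first cell, this supremum is at most $\Gamma_1=\sup_{s\le s_1}|x_s-x_{s_1}|+|u_{s_1}|$.

In $x_{s_1}=v_{s_1}-u_{s_1}$, the two terms on the right become independent, and both $x_{s_1}$ and $v_{s_1}$ become Gaussian. Dividing characteristic functions shows that $u_{s_1}$ becomes a centred Gaussian of variance $\theta_{s_1}-\theta=O(1/J)$. Each term of $\Gamma_1$ has a uniformly integrable square, and its limiting law has fourth moment $O(J^{-2})$. By stationarity, for every $\eta>0$,

$$\limsup_{\varepsilon\to0}\langle\Gamma^2\rangle\le\eta+J\limsup_{\varepsilon\to0}\langle(\Gamma_1^2-\eta)_+\rangle\le\eta+O\big(1/(J\eta)\big).$$

Thus $\langle\Gamma^2\rangle$ vanishes after the first two limits.

**Step 2: linearity of the local mean velocity.** Let hats denote conditional means given $\mathcal Y_s$, and set $K_s=\langle\beta_sv_s|\mathcal Y_s\rangle$. The nonlinear filtering equation [17] states that

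$$d\hat v_s=(-\hat v_s+f_s)\,ds+\sqrt2\,K_s\cdot d\hat B_s,$$

where $\hat B$ is the innovation Brownian motion. Stationarity gives $\langle|K|^2\rangle=\dot W_{\rm ext}+\langle\hat v^2\rangle$, and $\langle\hat v^2\rangle\le2\theta d\to0$.

The martingale in this equation has quadratic variation $2\|K\|^2$ and terminal value $\hat x_t-\hat x_0+\int_0^t\hat x_s\,ds$. The square of the terminal value is uniformly integrable by (A.2). Split that value into a bounded part and a part small in mean square. The Burkholder–Davis–Gundy inequality then shows that $\|K\|^2$ is uniformly integrable too.

Let $\xi_s=K_s/\theta$ until $\int|\xi|^2$ reaches $L$, and let $\xi_s=0$ afterwards. We have shown that

$$\theta\langle\|\xi\|^2\rangle=t\dot I_0+o(1).\tag{C.3}$$

Since $\langle\beta_s|\mathcal Y_s\rangle=0$, we have $\langle(\beta,\xi(v-\bar u))\rangle=\theta\langle\|\xi\|^2\rangle$. Replacing $v-\bar u$ by $\bar v$ changes this by at most $\sqrt L\langle\|\beta\|\Gamma\rangle$. With (C.2) and (C.3), we conclude that both $\langle(\beta,\xi\bar v)\rangle$ and $\langle\|\xi\bar v\|^2\rangle$ equal $t\dot I_0+o(1)$.

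We claim that $\langle(\nu-\beta,\xi\bar v)\rangle\to0$ as $\varepsilon\to0$, for fixed $J$ and $L$. Write $\nu-\beta=\rho-c$, where

$$\rho_s=\tfrac12\big[\hat b_s-b^\dagger(v'_s,y_s)\big]$$

is adapted to $(\mathcal Y_s,x')$. Let $\rho'$ be $\rho$ switched off once $\int|\rho|^2$ reaches a level $L'$. Then $\langle(\rho',\xi\bar v)\rangle\to0$ by (C.2).

Now $\|\nu-\beta\|$ is bounded in mean square, and $\|\rho'\|\le\min(\sqrt{L'},\|\nu-\beta\|+\|c\|)$. So $\limsup\langle\|\nu-\beta-\rho'\|^2\rangle$ is bounded independently of $L'$. Furthermore, $\nu-\beta-\rho'=-c$ outside an event of limiting probability $O(1/L')$. Since $\|\xi\bar v\|^2\le L\max_jv_{s_j}^2$ is uniformly integrable, the claim follows from the Cauchy–Schwarz inequality on letting $L'\to\infty$.

Expanding the square and using $\langle\|\nu\|^2\rangle\le t\dot I_0$, we find after the first three limits that

$$\big\langle\|\nu-\xi\bar v\|^2\big\rangle=o(1).\tag{C.4}$$

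**Step 3: the part of the velocity that the future does not reveal.** Fix a horizon $t_1>t$ and define

$$e_j=v_{s_j}+\int_{s_j}^{t_1}e^{-\kappa(r-s_j)}f_r\,dr.$$

Apply (13) to the window $[s_j,t_1]$. Under the corresponding law $R$, equation (11) makes $e_j$ a centred Gaussian independent of $\mathcal Y_{t_1}$, with variance $\vartheta_j\in[1/\kappa,\theta]$. The same holds under $P$ asymptotically in total variation. The entropy inequality used for (A.2) also makes $e_j^2$ uniformly integrable. We show that

$$\big\langle\,\big|\langle e_j|\mathcal F_{s_j}\rangle-\vartheta_jv_{s_j}/\theta\big|\,\big\rangle\to0.\tag{C.5}$$

By the Markov property, it suffices to test against functions $\phi(v_{s_j},y_{s_j})$, uniformly over $|\phi|\le1$. Under $R$, the density $\varrho$ of $v_{s_j}$ given $y_{s_j}$ is a mixture of Gaussians of variance $\vartheta_j$. Hence

$$R(e_j\phi)=-\vartheta_j\Big\langle\int\phi\,\varrho'\,dv\Big\rangle,\qquad \int|\varrho''|\,dv\le\frac1{\vartheta_j}.$$

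By (10) and (13), $\langle\int|\varrho-g|\,dv\rangle\to0$. Taylor's formula gives $\int|\chi'|\le\frac2\eta\int|\chi|+\frac\eta2\int|\chi''|$ for every $\eta>0$. Applied to $\chi=\varrho-g$, it lets us replace $\varrho'$ by $g'=-vg/\theta$. Therefore $\langle e_j\phi\rangle-(\vartheta_j/\theta)\langle v_{s_j}\phi\rangle\to0$ uniformly in $\phi$, which is (C.5).

**Step 4: the cross term.** Let $\Pi$ project a vector at time $s$ onto the ball of radius $M|\xi_s|$. On separating the times with $|\bar v|>\sqrt M$, we get

$$|(\nu,h-\Pi h)|\le\|h\|\Big(\|\nu-\xi\bar v\|+\frac{\|h\|}{\sqrt M}+\big\|\xi\bar v\,1_{|\bar v|>\sqrt M}\big\|\Big).$$

The right side vanishes in probability by (C.2) and (C.4). The left side is at most $V_*$ on $\{t_*=t\}$. Since also $P(t_*<t)\to0$ and $\|\Pi h\|\le M\|\xi\|\le M\sqrt L$, we obtain

$$\langle X\rangle/\sqrt Y=\langle(\nu,\Pi h)\rangle+o(1)=\langle(\xi\bar v,\Pi h)\rangle+o(1).$$

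The integral of $\xi\cdot\Pi h$ over the $j$th cell is bounded by $ML$ and is $\mathcal F_{s_j}$-measurable. By (C.5), we may therefore replace $\bar v$ by the process $\bar e$ that equals $\theta e_j/\vartheta_j$ on that cell.

Now split $h=h'+h''$, with

$$h'_s=\frac{b_s^\dagger-\langle b_s^\dagger|y_s^{t_1}\rangle}{2\sqrt Y}.$$

Both $h''$ and $\xi$ are determined by $(\mathcal Y_{t_1},x')$. The asymptotic independence in step 3 and (C.3) give

$$\langle(\xi\bar e,\Pi h'')\rangle=o(1),\qquad \langle\|\xi\bar e\|^2\rangle\le\theta^2\kappa\langle\|\xi\|^2\rangle+o(1)=\theta\kappa\,t\dot I_0+o(1).$$

Projection onto a ball is a contraction, so $|\Pi h-\Pi h''|\le|h'|$. By (14), $\langle\|h'\|^2\rangle\le t[1+1/(t_1-t)]$. The Cauchy–Schwarz inequality now yields

$$\limsup\,\langle X\rangle/\sqrt Y\le t\sqrt{\theta\kappa\dot I_0\,[1+1/(t_1-t)]}.$$

Letting $t_1\to\infty$ proves (C.1), and with it theorem 2. ∎

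## Appendix D. A pulsed sensor

Take $n=1$, $f=0$ and $F=-k_t(y-v)$, with period one. The mobility is large during one short pulse per period and small otherwise. During the pulse, use the internal time $dr=\mu_tk_t\,dt$ and set $k=e^{r/\Lambda}$ for $0\le r\le\Lambda^2$. Reset the stiffness between pulses.

The three rates are determined by covariance and Riccati equations. At fixed $\Lambda$, their periodic solutions converge as the pulse duration and the mobility between pulses tend to zero. We compute in that limit, where $v$ is frozen during a pulse and $y$ is frozen between pulses.

During a pulse, $q=k\langle(y-v)^2\rangle$ obeys $dq/dr=2-(2-1/\Lambda)q$. Between pulses, the root mean square of $y-v$ grows by at most $\sqrt2$. For large $\Lambda$ we therefore have $q\le4$ throughout the steady-state pulse, and

$$\dot Q^y=\int_0^{\Lambda^2}(q-1)\,dr\le\frac\Lambda2+5.$$

The trajectory during a pulse is a Gaussian measurement of $v$ with precision $\int(k/2)\,dr\le\Lambda e^\Lambda/2$. The prior variance is at most one, so

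$$\dot I_{v\to y}\le\tfrac12\ln\big(1+\Lambda e^\Lambda/2\big).$$

At time $s$ after a pulse, the variance of $v$ given $y$ is at most $4e^{-\Lambda}+2s$. By (7),

$$\dot I_{\rm flow}\ge\int_0^1\frac{ds}{4e^{-\Lambda}+2s}-1\ge\frac\Lambda2-2.$$

Since $\dot I_{\rm flow}$ is at most each of the other two rates [1, 4], all three equal $\Lambda/2+O(\ln\Lambda)$.
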